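# Weak instruments and unobserved heterogeneity in nonparametric frontier estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simar, Vanhems and Van Keilegom let a production frontier depend on a latent factor, recovered as the rank of an input conditional on an instrument. We ask how much the instrument must move the input for the effect of this factor to be estimable. We assume noise-free outputs, a sufficiently smooth frontier, a uniformly distributed instrument, and an inefficiency density that behaves like $u^{\alpha-1}$ at zero for a known $\alpha\in(0,2)$. The inefficiency may otherwise depend on the inputs and on the instrument.

Let $\tau\to0$ be the size, in both supremum and root mean square, of the shift that the instrument induces in the distribution function of the input. For an instrument with $J$ levels, uniformly consistent estimation is possible if and only if $I=\min\{n\tau^2,\,n^2\tau^{2+\alpha}/J\}\to\infty$. In the usual case $\alpha=1$, the concentration parameter $n\tau^2$ must dominate $\max\{1,J^{2/3}n^{-1/3}\}$, against $\sqrt J$ in Gaussian instrumental regression. We also find the exact threshold for continuous instruments with a Hölder first stage. In both designs, some instruments that no first-stage test can detect are sufficient. If the instrument is discrete, the latent factor has a constant marginal effect and $\tau\le n^{-1/4}$, then under further smoothness the minimax rate is $\min\{1,I^{-1/2}\}$, and it is attained without knowing $\tau$.

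**Key Words:** Weak Instruments, Unobserved Heterogeneity, Nonparametric Frontiers, Generated Covariates, Minimax Rates.

**JEL Classification:** Primary C14; secondary C26; D24

## 1 Introduction

Efficiency analysis compares the output of a firm with the largest output attainable from its inputs. When that maximum depends on the firm's environment, the appropriate benchmark is a conditional frontier (Cazals et al., 2002; Daraio and Simar, 2005). Simar, Vanhems and Van Keilegom (2016), hereafter SVV, treat an environment $V$ that is not observed. They link $V$ to one input $X^1$ and identify it as the rank of $X^1$ among firms sharing the same value of an instrument $W$.

In this model, firms with the same inputs differ in $V$ only through $W$. The effect of $V$ can therefore be separated from that of $X^1$ only to the extent that the instrument moves the input. The asymptotic theory of SVV holds this dependence fixed. Yet one of their motivating examples refers to Angrist and Krueger (1991), the standard instance of many weak instruments.

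For regression, the necessary strength is known. With $J$ instruments, consistent estimation is possible when the concentration parameter grows faster than $\sqrt J$ (Chao and Swanson, 2005). In the Gaussian model it is impossible otherwise (Mikusheva and Sun, 2022). This is also the strength at which the first stage becomes detectable. One might expect the frontier problem to need at least as much, because the inefficiency may depend on the instrument, so that the usual moment conditions fail.

We show that it needs less. Suppose that outputs are observed without noise, that the frontier is sufficiently smooth, and that the inefficiency density is positive and Lipschitz at zero. Let a uniformly distributed instrument shift the distribution function of $X^1$ by an amount of order $\tau\to0$, in the sense of (2.2) below. The marginal effect of $V$ on the frontier is then uniformly consistently estimable exactly when

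- $n\tau^2\gg\max\{1,J^{2/3}n^{-1/3}\}$, for an instrument with $J$ levels;
- $\tau\gg n^{-\min\{1/2,\,2r/(3r+q)\}}$, for $q$ continuous instruments and a first stage of smoothness $r$.

So an instrument with up to $\sqrt n$ levels has the same threshold as a binary one. The same is true of one or two continuous instruments when $r=2$. We prove these results for every known boundary exponent $\alpha\in(0,2)$, the case above being $\alpha=1$. For a discrete instrument, a constant marginal effect and $\tau\le n^{-1/4}$, we also obtain the exact minimax rate, under a stronger smoothness condition.

The gain comes from nearly efficient firms. The output of a firm within distance $\tau$ of the frontier reveals in which direction its instrument has shifted the frontier. The inputs of firms with a similar instrument then measure the corresponding shift in rank. Our estimator uses the estimated rank as a response, so its errors average out, even when they far exceed $\tau$.

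Section 2 presents the model, the estimator and related work. Section 3 states the results, Section 4 gives examples and Section 5 concludes. Appendix A constructs the kernels, and Appendix B lists the assumptions and gives the proofs.

## 2 The Model

### 2.1 Conditional frontiers and the strength of the instrument

We observe $n$ independent copies of $(X,Y,W)$. Here $X=(X^1,\dots,X^p)\in[0,1]^p$ are the inputs and $Y$ is the output or its logarithm. The model of SVV is
$$X^1=\psi(W,V),\qquad Y=\phi(X,V)-U,\qquad U\ge0, \tag{2.1}$$
where $V$ is uniform on $[0,1]$ and independent of $W$, and $\psi$ is strictly increasing in $V$. Hence $V=F(X^1|W)$, where $F(\cdot|w)$ is the conditional distribution function of $X^1$.

Let $F(\cdot)$ be the marginal distribution function of $X^1$, and put
$$\Delta(x,w)=F(x^1|w)-F(x^1),\qquad G(x,w)=\phi(x,F(x^1|w)),\qquad g(x)=\phi(x,F(x^1)).$$
Note that $E\Delta(x,W)=0$. Fix a closed cube $\mathcal X\subset(0,1)^p$ with centre $x_0$ and side $h_0$, and a constant $L\ge1$. The instrument has *strength* $\tau\in(0,1]$ if
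$$\sup_w|\Delta(x,w)|\le\tau\quad\text{and}\quad E\Delta(x,W)^2\ge\tau^2/L\qquad\text{for all }x\in\mathcal X. \tag{2.2}$$
The quantity $n\tau^2$ plays the role of the concentration parameter.

Our target is the marginal effect of the heterogeneity,
$$\gamma=\partial_v\phi\big(x_0,F(x_0^1)\big). \tag{2.3}$$
It vanishes under the separability condition that $\phi$ does not depend on $v$. It also measures the endogeneity bias: when the derivatives exist, the slope of $g$ in $x^1$ at $x_0$ exceeds the true marginal product by $\gamma F'(x_0^1)$. We call the frontier *additive* if $\phi(x,v)=\varphi(x)+\gamma v$ on $\mathcal X\times[0,1]$, with $\varphi$ unknown.

Given $(X,W)=(x,w)$, we assume that $U$ has on $[0,1]$ a density
$$u^{\alpha-1}\ell(u|x,w),\qquad 0<\alpha<2. \tag{2.4}$$
The exponent $\alpha$ is known. The function $\ell$ is unknown, bounded above and away from zero, and Lipschitz at $u=0$. SVV assume a positive density at the frontier, which is the case $\alpha=1$. No continuity of $\ell$ in $(x,w)$ is required, and the law of $U$ beyond 1 is unrestricted.

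We consider two designs.

**(D)** $W$ is uniform on $\{1,\dots,J\}$, where $J\ge2$ may depend on $n$ in any way.

**(C)** $W$ is uniform on $[0,1]^q$, and each function $w\mapsto F(x^1|w)$ belongs to the Hölder ball $\mathcal H(r,L)$.

Put $K=J$ in (D) and $K=\tau^{-q/r}$ in (C), and define
$$I=\min\Big\{n\tau^2,\ \frac{n^2\tau^{2+\alpha}}{K}\Big\}. \tag{2.5}$$
Then $I\to\infty$ if and only if $\tau/\tau_*\to\infty$, where
$$\tau_*=\max\big\{n^{-1/2},(J/n^2)^{1/(2+\alpha)}\big\}\ \text{ in (D)},\qquad \tau_*=n^{-\min\{1/2,\ 2r/((2+\alpha)r+q)\}}\ \text{ in (C)}.$$
To interpret (2.5), note that about $n\tau^\alpha$ firms lie within $\tau$ of the frontier. Each has about $n/K$ peers with a similar instrument, and there are at most $n$ peers in all. The input of each peer carries information of order $\tau^2$.

### 2.2 Estimation from nearly efficient firms

Split the data into three subsamples of size $\lfloor n/3\rfloor$, and write $\mathbb P_j$ for the average over subsample $j$. Let $\beta$ be the smoothness of $g$. For $n^{-1/(2\beta)}\le h\le h_0$, let $\mathcal X_h$ be the cube with centre $x_0$ and side $h$. Cut it into $\lceil hn^{1/(2\beta)}\rceil^p$ equal cubic cells. Let $\Pi$ be the space of functions that are polynomials of degree less than $\beta$ on each cell.

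*A pilot frontier.* On each cell, let $\widehat g$ be a polynomial of degree less than $\beta$ with the smallest integral among those lying on or above the points $(X_i,Y_i)$ of subsample 1 in that cell. Take zero if no minimizer exists. Let $\widehat F$ be the empirical distribution function of $X^1$ in subsample 1.

*Moments of the frontier.* Appendix A gives bounded functions $\kappa_0,\kappa_1,\kappa_2$, supported on $[-2,1]$, such that
$$\int_0^\infty\kappa_k(z-u)\,u^{\alpha-1}du=z^k\qquad\text{for }|z|\le1. \tag{2.6}$$
For a scale $s>0$, define
$$M_{k,s}=h^{-p}s^{-\alpha}\,\kappa_k\Big(\frac{Y-\widehat g(X)}{s}\Big)\mathbb 1(X\in\mathcal X_h).$$
If $|G-\widehat g|\le s$ and $s$ is small, the conditional mean of $M_{k,s}$ is close to $((G-\widehat g)/s)^k$ times an unknown weight that does not depend on $k$. This weight is harmless, because the relation $G\approx g+\gamma\Delta$ holds pointwise. To remove $g$, let
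$$\widehat N(s)=\min_{\pi\in\Pi}\mathbb P_2\big[M_{2,s}-2M_{1,s}\pi(X)+M_{0,s}\pi(X)^2\big],$$
with minimizer $\widehat\pi_s$. Set both to zero if the quadratic part is not positive definite. Put $A_s=M_{1,s}-M_{0,s}\widehat\pi_s(X)$.

*Choice of the scale.* Let $\mathcal S=\{2^{-j}s_0:j=0,1,\dots\}\cap[C_0n^{-1/2},\infty)$. Let $\widehat s$ be the largest $s\in\mathcal S$ with $\widehat N(s)\ge c_0^2$. The constants $s_0,c_0,C_0$ are fixed in Appendix B and do not depend on $n$, $\tau$ or $J$. If there is no such $s$, set $\widehat\gamma=0$.

*Estimated ranks.* Let $\Lambda$ be a kernel satisfying, for an integer $J$ and a constant $C_\Lambda$,
$$|\Lambda(w,w')|\le C_\Lambda J,\qquad E|\Lambda(w,W)|+E|\Lambda(W,w)|\le C_\Lambda\qquad\text{for all }w,w'. \tag{2.7}$$
Put $\Delta_\Lambda(x,w)=E[\Lambda(w,W)\Delta(x,W)]$ and $b=\sup_{x\in\mathcal X,w}|\Delta_\Lambda(x,w)-\Delta(x,w)|$. In design (D) we take $\Lambda(w,w')=J\,\mathbb 1(w=w')$, so that $b=0$. The choice for (C) is in Appendix A. Define
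$$\widehat\Delta(x,w)=\mathbb P_3\big[\Lambda(w,W)\{\mathbb 1(X^1\le x^1)-\widehat F(x^1)\}\big],\qquad \widehat D=\mathbb P_2\big[A_{\widehat s}\,\widehat\Delta(X,W)\big].$$
The estimator is the regularized ratio
$$\widehat\gamma=\widehat s\,\widehat N(\widehat s)\,\frac{\widehat D}{\widehat D^2+\widehat\sigma^2},\qquad \widehat\sigma^2=\frac1n+\frac{J}{n^2h^p\,\widehat s^{\,\alpha}}, \tag{2.8}$$
truncated to $[-L,L]$.

### 2.3 Related literature

The variable $V$ is a control variable in the sense of Imbens and Newey (2009). Mastromarco and Simar (2021) use latent heterogeneity in an application to country frontiers. Cazals et al. (2016) give another instrumental approach to frontiers, and Ben-Moshe and Genesove (2026) stress that the boundary stays identified when inefficiency depends on the inputs. We know of no earlier result on the instrument strength that a frontier model requires.

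Drifting first stages go back to Staiger and Stock (1997). The closest result to ours is Theorem 1 of Mikusheva and Sun (2022), which establishes the $\sqrt J$ boundary under Gaussian errors. Cattaneo et al. (2012) and Sølvsten (2020) exploit non-Gaussian errors to improve power and asymptotic variance. Here the order of the threshold changes. Weak instruments in nonparametric mean models are studied by Han (2020), van der Laan et al. (2025) and Han et al. (2026). Mammen et al. (2012) and Wu et al. (2026) bound the effect of a generated covariate in terms of the accuracy of the first stage.

Several of our tools are borrowed. The pilot is the polynomial envelope of Hall et al. (1998) and Jirak et al. (2014). Splitting the sample between stages follows Angrist and Krueger (1995), and the removal of $g$ follows Robinson (1988). Identity (2.6) is Abel inversion. Unbiased estimation of boundary functionals, by a different construction, appears in Reiß and Selk (2017). The lower bounds use Le Cam's method (Tsybakov, 2009), random signs (Ingster and Suslina, 2003), and the Hellinger modulus of singular densities (Ibragimov and Has'minskii, 1981).

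## 3 Asymptotic Properties

Let $\mathcal P(\tau)$ be the class of models satisfying (A1)–(A4) of Appendix B. Besides (2.2) and (2.4), these require an input density bounded above and away from zero, a bounded Lipschitz derivative $\partial_v\phi$, and smoothness $\beta>p/(2-\alpha)$ of $g$. Let $\mathcal P^{\rm add}(\tau)$ be the subclass with an additive frontier.

We begin with a risk bound that holds for any law of $W$. Write
$$\omega=\sup\big\{|\partial_v\phi(x,v)-\gamma|:\ x\in\mathcal X_h,\ v\in[0,1],\ |v-F(x^1)|\le\tau\big\},\qquad \eta_n=\Big(\frac{\log n}{n^{1-p/(2\beta)}\tau^\alpha}\Big)^{1/2}.$$

**Theorem 3.1.** *Assume (A1)–(A4) and (2.7). There are positive constants $s_0,c_0,C_0,\epsilon_0,C$, depending only on $L,\alpha,\beta,p,C_\Lambda$ and the $\kappa_k$, for which the following holds.*

*(i) If $\omega\le\epsilon_0|\gamma|$, and in particular if the frontier is additive, then*
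$$E|\widehat\gamma-\gamma|\le C\Big\{\frac1{\sqrt{n\tau^2}}+\Big(\frac{J}{n^2h^p\tau^{2+\alpha}}\Big)^{1/2}+\frac b\tau+\omega+\tau+\eta_n\Big\}. \tag{3.1}$$

*(ii) If $\widehat\gamma$ is further truncated to $[-\widehat s/\tau,\widehat s/\tau]$ whenever $\widehat s$ exists, then (3.1) holds with no condition on $\omega$.*

The next theorem gives the converse, and shows how little the first stage reveals by itself.

**Theorem 3.2.** *Consider design (D) or (C), with $\tau\le1/4$ and $L$ sufficiently large.*

*(i) There is $c>0$, not depending on $n,\tau,J$, such that every estimator $\widetilde\gamma$ satisfies*
$$\sup_{\mathcal P^{\rm add}(\tau)}E|\widetilde\gamma-\gamma|\ge c\min\{1,I^{-1/2}\}.$$
*If $K\le n$, this remains true when $U$ is independent of $(X,W)$ and has the known density $f$ specified in the proof.*

*(ii) Let $E_0$ refer to $X$ uniform and independent of $W$. If $n^2\tau^4/K\to0$, every sequence of tests $T_n$ based on $(X_i,W_i)_{i\le n}$ satisfies*
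$$\inf_{\mathcal P^{\rm add}(\tau)}ET_n\le E_0T_n+o(1).$$

Together these bounds give the main result. Write $\mathcal R_n(\mathcal P)=\inf_{\widetilde\gamma}\sup_{\mathcal P}E|\widetilde\gamma-\gamma|$, where the estimator may depend on the class, and so on $\tau$.

**Theorem 3.3.** *Consider design (D) or (C), with $L$ sufficiently large and $\tau=\tau_n\to0$.*

*(i) If $\beta>p/(2-\alpha)$, then*
$$\mathcal R_n(\mathcal P(\tau))\to0\iff\mathcal R_n(\mathcal P^{\rm add}(\tau))\to0\iff I\to\infty.$$

*(ii) Suppose that $\beta>2p/(2-\alpha)$ and $\tau^2I\le1$. The latter holds whenever $\tau\le n^{-1/4}$. In design (C), suppose also that $q\le(2-\alpha)r$. Then*
$$\mathcal R_n(\mathcal P^{\rm add}(\tau))\asymp\min\{1,I^{-1/2}\}.$$
*This rate is attained by (2.8) with $h=h_0$, which does not use $\tau$.*

**Remark 3.1.** Suppose that $\tau\to0$ and
$$\tau_*\ll\tau\ll J^{1/4}n^{-1/2}\ \text{ in (D)},\qquad \tau_*\ll\tau\ll n^{-2r/(4r+q)}\ \text{ in (C)}.$$
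Then $\gamma$ is uniformly consistently estimable, while no first-stage test of relevance has nontrivial worst-case power. The first range is nonempty whenever $1\ll J\ll n^2$. The second is always nonempty.

**Remark 3.2.** In the additive model with $h=h_0$, put $\widehat\phi(x,v)=\widehat g(x)+\widehat\gamma\,(v-\widehat F(x^1))$. By (B.2) below,
$$\sup_{\mathcal X\times[0,1]}|\widehat\phi-\phi|\le|\widehat\gamma-\gamma|+O_P(\tau+n^{-1/2}).$$
Conversely, $\gamma=\phi(x_0,1)-\phi(x_0,0)$. The threshold and the rate therefore also apply, in probability, to the whole conditional frontier on $\mathcal X\times[0,1]$.

**Remark 3.3.** The sharp boundary is the source of the gain. Suppose that $U$ is independent of $(X,W)$ and that its density has finite Fisher information for location. For $K\le n$, the proof of Theorem 3.2(i) then applies with $\alpha$ replaced by 2, and $n\tau^2\gg\sqrt K$ is again necessary. The same holds if independent Gaussian noise of fixed variance is added to such an independent inefficiency, whatever its density.

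**Remark 3.4.** In design (C), the threshold is unchanged if $W$ has an unknown $L$-Lipschitz density $f_W$ with values in $[1/L,L]$. Divide $\Lambda(w,w')$ by $\widehat f_W(w')$, a uniformly consistent histogram from a fourth subsample, truncated to $[1/L,L]$. Conditionally on that subsample, (2.7) holds and $b$ increases by at most $C\tau\|\widehat f_W-f_W\|_\infty$. Theorem 3.1 then gives consistency as before.

## 4 Illustrative Examples

### 4.1 Many groups

Take $\alpha=1$ in design (D). Table 1 shows the order that the concentration parameter must dominate.

| Number of levels $J$ | Gaussian regression | Frontier model |
|---|---|---|
| fixed | $1$ | $1$ |
| $n^{1/2}$ | $n^{1/4}$ | $1$ |
| $n^{3/4}$ | $n^{3/8}$ | $n^{1/6}$ |
| proportional to $n$ | $n^{1/2}$ | $n^{1/3}$ |

Table 1: *Thresholds for $n\tau^2$.*

In logarithms, the first simulated example of SVV has $\phi(x,v)=\frac12\log x-v$, which is additive with $\gamma=-1$. Combine it with the weak first stage $F(x|w)=x+\tau a(w)x(1-x)$, where $a(w)=\pm1$ is unknown and has mean zero. Let $U$ be exponential with mean $1+a(W)/2$. Then
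$$E(Y|X,W)=g(X)-1+\Big(\gamma-\frac1{2\tau X(1-X)}\Big)\Delta(X,W).$$
A mean regression on the true $V$ would thus have a bias of order $1/\tau$. Our assumptions hold, and $\widehat\gamma$ is consistent as soon as $\tau\to0$ and $I\to\infty$.

### 4.2 Continuous instruments

Take $\alpha=1$ and $r=2$, as in SVV. Their conditions $nh_w^qh_v^2/\log n\to\infty$ and $h_w^2=o(h_v)$ force the bandwidth $h_v$ for the latent factor to dominate $n^{-2/(4+q)}$. At given inputs, $V$ ranges over an interval of length at most $2\tau$. For $\tau$ below that order, the whole range fits within one bandwidth. Table 2 compares the three relevant scales.

| $q$ | Lower limit on $h_v$ in SVV | First stage undetectable below | Threshold $\tau_*$ |
|---|---|---|---|
| 1 | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-1/2}$ |
| 2 | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| 3 | $n^{-2/7}$ | $n^{-4/11}$ | $n^{-4/9}$ |
| 4 | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-2/5}$ |

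Table 2: *Scales for $\tau$ with $q$ continuous instruments.*

## 5 Conclusions

For smooth frontiers with a sharp boundary of known exponent, we have found the exact instrument strength needed to estimate the effect of latent heterogeneity in designs (D) and (C). With many levels or continuous instruments, it lies below the strength needed to detect the instrument in the first stage.

The threshold covers the nonparametric class, but the exact rate is proved only under the conditions of Theorem 3.3(ii). We have not treated an unknown $\alpha$, rougher frontiers or confidence sets. The tuning constants come from the proof, and their practical calibration has not been studied.

## A Appendix A: Construction of the Kernels

Let $\Psi_k\in C^2(\mathbb R)$ vanish on $(-\infty,-2]$ and equal $z^k$ on $[-1,1]$. Put
$$\kappa_k(t)=\frac{\mathbb 1(t\le1)}{\Gamma(\alpha)\Gamma(2-\alpha)}\int_0^\infty\Psi_k''(t-y)\,y^{1-\alpha}dy.$$
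Since $\alpha<2$, this function is bounded, and it is supported on $[-2,1]$. We have $\int_0^yu^{\alpha-1}(y-u)^{1-\alpha}du=\Gamma(\alpha)\Gamma(2-\alpha)\,y$. By Fubini's theorem, the left side of (2.6) is therefore $\int_0^\infty\Psi_k''(z-y)\,y\,dy=\Psi_k(z)=z^k$. For $\alpha=1$ one may simply take
$$\kappa_0=\mathbb 1_{[-2,-1)},\qquad\kappa_1=\mathbb 1_{[-1,1]}-\kappa_0,\qquad\kappa_2(t)=\kappa_0(t)+2t\,\mathbb 1_{[-1,1]}(t).$$

In design (C), cut $[0,1]^q$ into $J=\lceil\tau_*^{-1/r}\rceil^q$ equal cubes. Let $\Lambda$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $r$. It is bounded by $CJ$ and vanishes unless its arguments lie in the same cube, so (2.7) holds. It reproduces polynomials on each cube, so Taylor's theorem gives $b\le CJ^{-r/q}$. In both designs we obtain
$$n^{-1/2}\le\tau_*,\qquad b\le C\tau_*,\qquad J\le Cn^2\tau_*^{2+\alpha}. \tag{A.1}$$

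## B Appendix B: Proofs of the Asymptotic Results

### Assumptions

The ball $\mathcal H(\beta,L)$ consists of the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of highest order being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. The constants $L\ge1$, $\alpha\in(0,2)$ and $\beta>p/(2-\alpha)$ are fixed and known.

**(A1)** For every $w$, the density of $X$ given $W=w$ takes values in $[1/L,L]$ on $[0,1]^p$.

**(A2)** The instrument has strength $\tau$ in the sense of (2.2).

**(A3)** For $x\in\mathcal X$ and every $w$, the conditional law of $U$ restricted to $[0,1]$ has density (2.4), with $1/L\le\ell\le L$ and $|\ell(u|x,w)-\ell(0|x,w)|\le Lu$.

**(A4)** The function $g$ belongs to $\mathcal H(\beta,L)$ on $\mathcal X$. The derivative $\partial_v\phi$ is bounded by $L$ and is $L$-Lipschitz on $\mathcal X\times[0,1]$.

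### Proof of Theorem 3.1

The letters $c,C$ denote positive constants that may change from line to line. Since $|\widehat\gamma-\gamma|\le2L$, we may assume that the expression in braces in (3.1) is below any prescribed constant. In particular, $\tau$, $b/\tau$ and $(n\tau^2)^{-1}$ are small and $n$ is large. Events of probability $O(1/n)$ may be ignored.

Put
$$\theta=|\gamma|\tau,\qquad\zeta=\omega\tau+n^{-1/2},\qquad\delta=1-\frac\alpha2-\frac p{2\beta}>0.$$
Each cell $Q$ has volume $|Q|\asymp n^{-p/(2\beta)}$, and there are $O(n)$ cells. Taylor's theorem gives $g^*\in\Pi$ with $|g-g^*|\le Cn^{-1/2}$ on $\mathcal X_h$. By the mean value theorem in $v$, for $x\in\mathcal X_h$ and all $w$,
$$G=g^*+\gamma\Delta+e,\qquad\|e\|_\infty\le C\zeta. \tag{B.1}$$

**Step 1: the pilot.** We show that, with probability $1-O(1/n)$ and for a constant $C_1\ge1$,
$$\|G-\widehat g\|_\infty\le s_*:=C_1(\theta+\zeta). \tag{B.2}$$

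Cut each cell into $m^p$ equal subcells. By scaling and equivalence of norms, there is $C_*$, free of $m$, such that every polynomial $d$ of degree less than $\beta$ on $Q$ has the following two properties. Its supremum norm is at most $C_*$ times the average of $|d|$. Its oscillation on any subcell is at most $C_*\|d\|_\infty/m$. Fix $m\ge4C_*^2$.

By (A1) and (A3), every subcell contains a firm of subsample 1 with $U\le n^{-1/2}$, except with probability at most $Cn\exp(-cn^\delta)$. Work on this event, and let $\lambda=\|G-g^*\|_\infty+n^{-1/2}$.

On a given cell, $g^*+\lambda$ is feasible for the problem defining $\widehat g$. Let $g^*+d$ be any feasible polynomial whose integral is no larger. The average of $d$ is at most $\lambda$, and $d\ge-\lambda$ at some point of each subcell. Hence $d\ge-\lambda-C_*\|d\|_\infty/m$ on the whole cell. Writing $|d|=d+2\max(-d,0)$, we get
$$\|d\|_\infty\le C_*\big(3\lambda+2C_*\|d\|_\infty/m\big),$$
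so $\|d\|_\infty\le6C_*\lambda$. A minimizer therefore exists by compactness, and (B.2) follows from (B.1).

**Step 2: the moments.** Condition on subsample 1 and suppose that (B.2) holds. Define the measure
$$\nu(dx,dw)=h^{-p}\,\ell(0|x,w)\,\mathbb 1(x\in\mathcal X_h)\,P_{X,W}(dx,dw).$$
Its density with respect to $\mathrm{Unif}(\mathcal X_h)\otimes P_W$ lies in $[L^{-2},L^2]$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. A tilde denotes the residual after orthogonal projection on $\Pi$. Put $\rho=\|\widetilde G\|$, which is not random.

Take $s_0\le1/3$ and $C_0\ge1$, and call $s\in\mathcal S$ *admissible* if $s\ge s_*$. For such $s$, the function $B=(G-\widehat g)/s$ takes values in $[-1,1]$, and $(Y-\widehat g(X))/s=B-U/s$. Thus
$$|M_{k,s}|\le Ch^{-p}s^{-\alpha}\,\mathbb 1(X\in\mathcal X_h,\ U\le3s). \tag{B.3}$$
For $X\in\mathcal X_h$, (A3) and (2.6) give
$$h^pE(M_{k,s}|X,W)=\int_0^3\kappa_k(B-u)u^{\alpha-1}\ell(su|X,W)\,du=\ell(0|X,W)B^k+O(s).$$

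Let
$$\varepsilon(s)=s+\Big(\frac{\log n}{n|Q|s^\alpha}\Big)^{1/2}\le s+C(n^{-\delta}\log n)^{1/2}.$$
Let $a(x,w)$ be bounded by one and vanish for $x$ outside a cell $Q$. By (B.3), the variable $M_{k,s}a$ is bounded by $Ch^{-p}s^{-\alpha}$ and has variance at most $Ch^{-2p}s^{-\alpha}|Q|$. Bernstein's inequality yields, with probability at least $1-2n^{-3}$,
$$\Big|\mathbb P_2[M_{k,s}a]-\int B^ka\,d\nu\Big|\le Ch^{-p}|Q|\,\varepsilon(s). \tag{B.4}$$

On each cell, use as a basis the monomials in coordinates rescaled to $[0,1]^p$. Apply (B.4) to all products of two basis elements, and to each basis element multiplied by $\Delta/\tau$. Over all cells and admissible scales there are $O(n\log n)$ such inequalities, so they hold simultaneously with probability $1-O(1/n)$. Bernstein's inequality applied to the right side of (B.3) likewise gives $\mathbb P_2|M_{k,s}|\le C$ at all admissible scales.

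Divided by $h^{-p}|Q|$, the Gram matrix of the basis under $\nu$ has eigenvalues in $[c,C]$. By (B.4), the normalized coefficients of the empirical quadratic criterion on $Q$ are within $C\varepsilon(s)$ of those of $\int_{x\in Q}(B-\pi)^2d\nu$. For $s_0$ small and $n$ large, the empirical criterion is therefore strictly convex. Moreover, $\widehat\pi_s$ is uniformly bounded and uniformly within $C\varepsilon(s)$ of the projection of $B$ on $\Pi$.

Since $\widehat g\in\Pi$, we have $\widetilde B=\widetilde G/s$. Summing over cells and using $\sum_Qh^{-p}|Q|=1$, we obtain for every admissible $s$
$$\Big|\widehat N(s)-\frac{\rho^2}{s^2}\Big|\le C\varepsilon(s),\qquad\Big|\mathbb P_2[A_s\Delta]-\frac{\langle\widetilde G,\Delta\rangle}s\Big|\le C\tau\varepsilon(s),\qquad\mathbb P_2|A_s|\le C. \tag{B.5}$$
These constants do not depend on $c_0$, $C_0$ or the small value of $s_0$. We work from now on with the events of Steps 1 and 2.

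**Step 3: the selected scale.** For $\pi\in\Pi$, the identity $E\Delta(x,W)=0$ gives $E\{\Delta(x,W)-\pi(x)\}^2\ge\tau^2/L$. Together with (B.1), this shows that
$$\widetilde G=\gamma\widetilde\Delta+\widetilde e,\qquad c\tau\le\|\widetilde\Delta\|\le C\tau,\qquad\|\widetilde e\|\le C\zeta. \tag{B.6}$$

Assume now that $\omega\le\epsilon_0|\gamma|$, so that $\zeta\le\epsilon_0\theta+n^{-1/2}$. For all sufficiently small $\epsilon_0$, (B.6) gives $\theta\le C(\rho+n^{-1/2})$. Hence
$$s_*\le C_2\max\{\rho,n^{-1/2}\},$$
with $C_2\ge1$ free of $\epsilon_0$. Set $c_0=1/(4C_2)$ and require $C_0\ge C_2$. Choose $s_0$ so that the first error in (B.5) is at most $c_0^2/2$ for large $n$.

If $s_*\le C_0n^{-1/2}$, every point of $\mathcal S$ is admissible. Otherwise $s_*\le C_2\rho$. In that case, since $s_*\le C\tau\le s_0$, the grid has a point $s\in[s_*,2s_*)$. At this point $\widehat N(s)\ge4c_0^2-c_0^2/2>c_0^2$, so $\widehat s$ exists and is admissible.

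It follows that $\widehat s$ is admissible whenever it exists. If it does not exist, then $\theta\le s_*\le C_0n^{-1/2}$, and
$$|\widehat\gamma-\gamma|=|\gamma|\le C_0(n\tau^2)^{-1/2},$$
as required.

It remains to treat the event $\mathcal E$ that the events of Steps 1 and 2 occur and $\widehat s$ exists. This event depends only on subsamples 1 and 2. On $\mathcal E$, (B.5) gives $\rho\ge c_0\widehat s/2$, so
$$\max\{\theta,C_0n^{-1/2}\}\le\widehat s\le\frac{2\rho}{c_0},\qquad\zeta\le\Big(\epsilon_0+\frac1{C_0}\Big)\frac{2\rho}{c_0}.$$
Fix $\epsilon_0$ small and $C_0$ large enough that this implies $\|\widetilde e\|\le\rho/2$. By (B.6), on $\mathcal E$,
$$\gamma\ne0,\qquad\widehat s\asymp\rho\asymp\theta,\qquad\widehat N(\widehat s)\asymp1. \tag{B.7}$$

**Step 4: the systematic error.** Let $D=\langle\widetilde G,\Delta\rangle/\widehat s$. By (B.6),
$$\gamma D=\frac{\langle\widetilde G,\widetilde G-\widetilde e\rangle}{\widehat s}=\frac{\rho^2}{\widehat s}(1+\vartheta),\qquad|\vartheta|\le\min\Big\{\frac12,\frac{C\zeta}\theta\Big\}.$$
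In particular $|D|\asymp\tau$. Put $D'=\mathbb P_2[A_{\widehat s}\Delta_\Lambda]$. By (B.5), $|D'-D|\le C\{b+\tau\varepsilon(\widehat s)\}$. Since $\widehat s\le C\tau$, both $b/\tau$ and $\varepsilon(\widehat s)$ are small, and so $|D'|\asymp\tau$.

Also $\widehat s\widehat N(\widehat s)=(\rho^2/\widehat s)\{1+O(\varepsilon(\widehat s))\}$. Therefore, on $\mathcal E$,
$$\Big|\frac{\widehat s\widehat N(\widehat s)}{D'}-\gamma\Big|\le C|\gamma|\Big\{\varepsilon(\widehat s)+\frac b\tau+\frac\zeta\theta\Big\}\le C\Big\{\tau+\eta_n+\frac b\tau+\omega+\frac1{\sqrt{n\tau^2}}\Big\}. \tag{B.8}$$
The last inequality uses $\widehat s\asymp|\gamma|\tau$ and $|\gamma|^{1-\alpha/2}\le L$.

**Step 5: the noise in the ranks.** Put $\sigma^2=n^{-1}+J/(n^2h^p\theta^\alpha)$. On $\mathcal E$ we have $\widehat\sigma\asymp\sigma$. By (B.3), (B.7) and the boundedness of $\widehat\pi_{\widehat s}$,
$$|A_{\widehat s}|\le\bar A:=Ch^{-p}\theta^{-\alpha}\,\mathbb 1(X\in\mathcal X_h,\ U\le C\theta).$$
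This envelope involves no estimated quantity. It satisfies $E(\bar A|W)\le C$ and $E(\bar A^2|W)\le Ch^{-p}\theta^{-\alpha}$.

Given subsamples 1 and 2, the variable $\widehat D$ is an average of independent terms over subsample 3. On $\mathcal E$, by (2.7) and (B.5), its conditional mean differs from $D'$ by at most $C\|\widehat F-F\|_\infty$. Its conditional variance is at most
$$\frac Cn\int\big(\mathbb P_2[\bar A\,|\Lambda(W,w')|]\big)^2P_W(dw').$$
For each $w'$, (2.7) bounds the expectation of the integrand by
$$\big(E[\bar A|\Lambda(W,w')|]\big)^2+\frac CnE[\bar A^2\Lambda(W,w')^2]\le C\Big(1+\frac J{nh^p\theta^\alpha}\Big).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|\widehat F-F\|_\infty^2\le C/n$. Hence
$$E[(\widehat D-D')^2\mathbb 1_{\mathcal E}]\le C\sigma^2. \tag{B.9}$$

For real $d$, $d'\ne0$ and $t>0$, we have
$$\Big|\frac d{d^2+t^2}-\frac1{d'}\Big|\le\frac3{d'^2}\Big(t+\frac{(d-d')^2}t\Big). \tag{B.10}$$
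Indeed, if $|d-d'|\le|d'|/2$, comparison with $1/d$ bounds the left side by $(2t+2|d-d'|)/d'^2$. Otherwise the left side is at most $1/(2t)+1/|d'|\le\{2(d-d')^2/t+2|d-d'|\}/d'^2$. In both cases, use $2|d-d'|\le t+(d-d')^2/t$.

By (B.7), (B.9) and (B.10),
$$E\Big[\mathbb 1_{\mathcal E}\,\widehat s\widehat N(\widehat s)\Big|\frac{\widehat D}{\widehat D^2+\widehat\sigma^2}-\frac1{D'}\Big|\Big]\le\frac{C\theta\sigma}{\tau^2}\le C\Big\{\frac1{\sqrt{n\tau^2}}+\Big(\frac J{n^2h^p\tau^{2+\alpha}}\Big)^{1/2}\Big\}.$$
Truncation to $[-L,L]$ cannot increase the error. With (B.8), this proves (i).

**Step 6: part (ii).** If $\omega\le\epsilon_0|\gamma|$, then $|\gamma|\le\widehat s/\tau$ on $\mathcal E$, and the further truncation does not increase the error there.

Suppose that $\omega>\epsilon_0|\gamma|$. Steps 1 and 2 and (B.6) remain valid. If $\widehat s$ exists, either $\widehat s<s_*$, or $\widehat s$ is admissible and $\widehat s\le2\rho/c_0$. In both cases $\widehat s\le C(\theta+\zeta)$. Hence $\gamma$ and the truncated estimator are both at most $C\{\omega+(n\tau^2)^{-1/2}\}$ in absolute value. This also holds when $\widehat s$ does not exist. □

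### Proof of Theorem 3.2

**Step 1: two families of models.** In design (D), form $\lfloor J/2\rfloor$ disjoint blocks of two levels. Let $\chi_j$ equal $1$ and $-1$ on the two levels of block $j$, and zero elsewhere.

In design (C), take as blocks $\lfloor\tau^{-1/r}\rfloor^q$ equal cubes partitioning $[0,1]^q$. Let $\chi_j$ be a copy, rescaled to block $j$, of a fixed nonzero smooth function. We choose this function bounded by one, with integral zero and compact support in $(0,1)^q$.

In both designs the number of blocks is of order $K$, and each has probability of order $1/K$. For signs $\xi=(\xi_j)$, put $a_\xi=\sum_j\xi_j\chi_j$. Then $|a_\xi|\le1$, $Ea_\xi(W)=0$ and $Ea_\xi(W)^2\ge c$. In (C), $\tau a_\xi\in\mathcal H(r,C)$.

For $t\in[\tau,2\tau]$, define
$$p_{t,\xi}(x|w)=1+t\,a_\xi(w)(1-2x^1),\qquad G_\xi(x,w)=5+3x^1+\tau a_\xi(w)x^1(1-x^1).$$
Let $f$ be the density proportional to $u^{\alpha-1}(2-u)^2$ on $(0,2)$.

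*Family 1.* Given $W$, the inputs have density $p_{t,\xi}$. The output is $Y=G_\xi(X,W)-U$, with $U\sim f$ independent of $(X,W)$.

*Family 2.* Independently of $W$, a firm is of one of two equally likely types. For the first type, $X$ is uniform and $Y=G_\xi(X,W)-U$ with $U\sim f$. For the second, $X$ has density $p_{t,\xi}$ and $Y$ is independently uniform on $[0,1]$. The type is observable, because $Y\ge3$ for the first type.

In Family $k\in\{1,2\}$, we have $F(x^1)=x^1$ and $\Delta=(t/k)\,a_\xi(w)\,x^1(1-x^1)$. The frontier is
$$\phi(x,v)=5+3x^1+\gamma(v-x^1),\qquad\gamma=k\tau/t\in[1/2,2].$$
It is additive and nondecreasing in the inputs. In Family 2, the conditional density of $U$ on $[0,1]$ is $f(u)/\{1+p_{t,\xi}(x|w)\}$. All these models therefore belong to $\mathcal P^{\rm add}(\tau)$ when $L$ is large. Note that $G_\xi$ does not depend on $t$.

We will use the bound
$$\int\big(\sqrt{f(u+y)}-\sqrt{f(u)}\big)^2du\le Cy^\alpha,\qquad0<y\le1. \tag{B.11}$$
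The region $u\le y$ contributes at most $2\int_0^{2y}f\le Cy^\alpha$. Since $|(\sqrt f)'(u)|\le Cu^{(\alpha-3)/2}$, the region $u>y$ contributes at most $Cy^2\int_y^2u^{\alpha-3}du\le Cy^\alpha$.

**Step 2: the information in one block.** Give the $\xi_j$ independent symmetric distributions, and let $\bar P_t$ be the resulting law of the sample. Condition on the instruments and, in Family 2, on the types. Their law does not depend on $(t,\xi)$. The blocks are then independent, and firms outside all blocks have a law free of $t$.

Consider a block $j$ with $k$ firms and sign $\xi_j=\pm1$. The density of its inputs is
$$\mathsf p_\pm=\prod_i(1\pm td_i),\qquad d_i=\chi_j(W_i)(1-2X_i^1),$$
where the product has $k_2$ factors. The density $\mathsf q_\pm$ of its outputs given its inputs is free of $t$, and only $k_1$ of its factors depend on the sign. In Family 1, $k_1=k_2=k$. In Family 2, $k_1$ and $k_2$ count the two types, so $k_1+k_2=k$.

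The mixture density of the block is $\bar{\mathsf q}\,(S+zO)$, where
$$\bar{\mathsf q}=\frac{\mathsf q_++\mathsf q_-}2,\qquad z=\frac{\mathsf q_+-\mathsf q_-}{\mathsf q_++\mathsf q_-},\qquad S=\frac{\mathsf p_++\mathsf p_-}2,\qquad O=\frac{\mathsf p_+-\mathsf p_-}2.$$
By (B.11) and subadditivity of the squared Hellinger distance, for all values of the inputs,
$$\int z^2\,\bar{\mathsf q}\,dy\le\int(\sqrt{\mathsf q_+}-\sqrt{\mathsf q_-})^2dy\le Ck_1\tau^\alpha. \tag{B.12}$$

Let a dot denote differentiation in $t$, and put $\Sigma=\dot{\mathsf p}_+^2/\mathsf p_++\dot{\mathsf p}_-^2/\mathsf p_-$. Since $t\le1/2$, additivity of Fisher information gives $\int\Sigma\,dx\le Ck_2$. We claim that
$$\frac{(\dot S+z\dot O)^2}{S+zO}\le\min\Big\{\Sigma,\ \frac{4\dot S^2}S+4z^2\Sigma\Big\}. \tag{B.13}$$
The first bound is the Cauchy–Schwarz inequality, because $S+zO$ is a convex combination of $\mathsf p_+$ and $\mathsf p_-$ with weights free of $t$. It implies the second when $|z|>1/2$. When $|z|\le1/2$, use $S+zO\ge S/2$ and $\dot O^2/S\le\Sigma$.

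Next we show that
$$\int\frac{\dot S^2}S\,dx\le Ck_2(k_2-1)t^2. \tag{B.14}$$
If $k_2t^2>1$, then $k_2\ge2$, and this follows from $\dot S^2/S\le\Sigma$. If $k_2t^2\le1$, then $S\ge(\mathsf p_+\mathsf p_-)^{1/2}\ge(1-t^2)^{k_2/2}\ge c$. The expansion of $S$ contains only products of an even number of distinct $d_i$, and these products are orthogonal under Lebesgue measure. Hence
$$\int\dot S^2dx\le\sum_{l\ge2}\binom{k_2}l\,l^2t^{2l-2}\le k_2(k_2-1)t^2\sum_{l\ge2}\frac{l^2}{l!},$$
which gives (B.14).

Multiply (B.13) by $\bar{\mathsf q}$, and integrate first over the outputs and then over the inputs. By (B.12), (B.14) and $t^2\le4\tau^\alpha$, the Fisher information for $t$ in the block is at most
$$C\min\{k,\ k_2(k_1+k_2-1)\,\tau^\alpha\}.$$

**Step 3: part (i).** In Family 2, $k_2(k_1+k_2-1)\le k(k-1)$, whose expectation is at most $Cn^2/K^2$. In Family 1 this factor is at most $2k^2$, whose expectation obeys the same bound when $K\le n$. Summing over blocks, the Fisher information of $\bar P_t$ is at most
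$$C\min\{n,\ n^2\tau^\alpha/K\}=CI/\tau^2.$$

The density of $\bar P_t$ is smooth in $t$, and the set where it is positive does not depend on $t$. Integrating the derivative of its square root shows that the Hellinger distance between $\bar P_\tau$ and $\bar P_{(1+\epsilon)\tau}$ is at most $C\epsilon\sqrt I$, for $0<\epsilon\le1$.

Take $\epsilon=c\min\{1,I^{-1/2}\}$, with $c$ small enough that the total variation distance is at most $1/2$. The parameter $\gamma$ is constant within each of the two mixtures, and its two values differ by at least $\epsilon/2$. By the triangle inequality, the two Bayes risks of any estimator sum to at least
$$\frac\epsilon2\int\min\{d\bar P_\tau,d\bar P_{(1+\epsilon)\tau}\}\ge\frac\epsilon4.$$
Family 2 gives the first assertion of (i), and Family 1 gives the second.

**Step 4: part (ii).** Use Family 1 with $t=\tau$, which belongs to $\mathcal P^{\rm add}(\tau)$ for every $K$. Let $\mathcal L$ be the likelihood ratio of $(X_i,W_i)_{i\le n}$ under the mixture, relative to the law defining $E_0$. For an independent copy $\xi'$ of $\xi$,
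$$E_0\mathcal L^2=E_{\xi,\xi'}\Big(1+\frac{\tau^2}3\sum_j\xi_j\xi_j'\,E\chi_j(W)^2\Big)^n\le\prod_j\cosh\Big(\frac{n\tau^2}3E\chi_j(W)^2\Big)\le\exp\Big(\frac{Cn^2\tau^4}K\Big).$$
The right side tends to one, so $E_0|\mathcal L-1|\to0$. The average of $ET_n$ over $\xi$ is thus at most $E_0T_n+o(1)$. □

### Proof of Theorem 3.3

The necessity of $I\to\infty$ and the lower bound in (ii) follow from Theorem 3.2(i).

For sufficiency, suppose that $\tau/\tau_*\to\infty$. By (A.1), the first three terms in (3.1) sum to at most $Ch^{-p/2}\tau_*/\tau$. By (A1) and (A4), $\omega\le C(h+\tau)$. Moreover,
$$\eta_n=(n^{-\delta}\log n)^{1/2}(n\tau^2)^{-\alpha/4}\to0.$$
With $h=\max\{(\tau_*/\tau)^{2/(2+p)},n^{-1/(2\beta)}\}$, Theorem 3.1(ii) gives $\mathcal R_n(\mathcal P(\tau))\to0$. This proves (i).

For the upper bound in (ii), we may assume $I\ge1$. Apply Theorem 3.1(i) with $h=h_0$ and $\omega=0$. In design (D), $b=0$ and the first two terms of (3.1) are at most $CI^{-1/2}$. In design (C), the condition $q\le(2-\alpha)r$ gives $\tau_*=n^{-1/2}$, so the first three terms are at most $C(n\tau^2)^{-1/2}\le CI^{-1/2}$.

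Finally, $\beta>2p/(2-\alpha)$ implies $n^{p/(2\beta)}\log n\le Cn^{(2-\alpha)/4}$. Hence
$$\eta_n\le\frac{C(n^{1/4}\tau)^{1-\alpha/2}}{\sqrt{n\tau^2}}\le\frac{C(1+n^{1/2}\tau^2)}{\sqrt{n\tau^2}}=C\Big(\frac1{\sqrt{n\tau^2}}+\tau\Big).$$
Since $\tau\le I^{-1/2}$, every term of (3.1) is at most $CI^{-1/2}$. □
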